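# ON UNIQUENESS OF BEST APPROXIMATIONS BY COMMUTING MATRICES IN THE MATRIX 2-NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best approximation of a matrix $B$ from a subspace of commuting matrices in the matrix 2-norm. Suppose that the subspace contains the identity, and that it either commutes with $B$ or is simultaneously diagonalizable. We show that the solution is unique after every similarity transformation of the data if and only if $B$ can be divided with remainder by every nonzero matrix of the subspace, and we determine the largest dimension of the solution set. We also prove a theorem of Haar type for arbitrary subspaces of commutative matrix algebras. These results extend the two uniqueness theorems of Liesen and Tichý [SIAM J. Matrix Anal. Appl., 31 (2009), pp. 853–863] on polynomials in a matrix $A$: the first to targets that merely commute with $A$, the second to singular $A$. In both cases we obtain conditions on the Jordan blocks that are sharp for the similarity class of $A$.

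**Key words.** matrix approximation problems, Haar condition, commuting matrices, Jordan canonical form, matrix 2-norm, ideal GMRES

**AMS subject classifications.** 41A52, 15A60, 15A27, 65F35

## 1. Introduction

For uniform approximation of continuous functions on a compact set with more than $k$ points, uniqueness is settled by the theorem of Haar and Kolmogorov. Every function has exactly one best approximation from a given $k$-dimensional space if and only if each nonzero element of that space has fewer than $k$ zeros. A refinement due to Rubinstein gives the largest dimension that a set of best approximations can have; see [9].

The corresponding problem for matrices is

$$\min_{S\in\mathbb A}\|B-S\|, \tag{1.1}$$

where $B\in\mathbb C^{n\times n}$, $\mathbb A$ is a subspace of $\mathbb C^{n\times n}$, and $\|\cdot\|$ is the matrix 2-norm. Write $\mathcal P_m$ for the polynomials of degree at most $m$. Extending work of Greenbaum and Trefethen [3] on the ideal Arnoldi and ideal GMRES problems, Liesen and Tichý [7, Theorems 2.2 and 2.3] considered

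$$\min_{p\in\mathcal P_m}\|B-p(A)\|, \tag{1.2}$$

$$\min_{g\in\mathcal P_\ell}\|h(A)+A^{m+1}g(A)\|. \tag{1.3}$$

Assuming that the minimum is positive, they proved that (1.2) has a unique solution if $B$ is a polynomial in $A$, and that (1.3) has a unique solution if $h\in\mathcal P_m$ and $A$ is nonsingular.

These hypotheses are invariant under similarity, although the norm is not. Each of the two theorems therefore asserts uniqueness on a whole similarity class. This suggests the following problem: *Determine the data for which (1.1) is uniquely solvable after every similarity transformation, and find out how large the solution set can become for other data.*

The solutions of (1.1) have been characterized in terms of singular vectors by Ziętak [11], and recently by Faber, Liesen and Tichý [2]. These characterizations involve the unknown optimal residual. Stampfli [10] proved uniqueness when $\mathbb A$ is spanned by the identity. Pedersen [8] characterized the finite dimensional subspaces of a $C^*$-algebra from which *every* element of the algebra has a unique best approximation. That requirement is too strong to explain the theorems of [7], as Theorem 3.4 below shows.

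In Section 2 we solve the problem when $\mathbb A$ consists of commuting matrices, contains $I$, and either commutes with $B$ or is simultaneously diagonalizable. Uniqueness then holds on the whole similarity class if and only if

$$\text{for each nonzero } D\in\mathbb A \text{ there exist } X,Y\in\mathbb C^{n\times n},\ S\in\mathbb A \text{ with } B=DX+YD+S. \tag{1.4}$$

Sufficiency follows from the ideas of [3, 7, 11]. The main work lies in the converse and in the exact formula for the dimension. We also prove an analogue of the theorems of Haar and Rubinstein for any proper subspace of a commutative matrix algebra.

In Section 3 we apply these results to (1.2) and (1.3). Let $d(A)$ be the degree of the minimal polynomial of $A$, and let uniqueness again refer to the whole similarity class. We obtain in particular the following.

- For $m<d(A)$, problem (1.2) is uniquely solvable for all $B$ that *commute* with $A$ if and only if each eigenvalue of $A$ has at most one Jordan block of size less than $2m$.
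- For $m\ge1$ and $\ell+m+1<d(A)$, problem (1.3) is uniquely solvable for all polynomials $h$ if and only if $A$ is nonsingular, or zero is a defective eigenvalue with no Jordan block of size $2,\dots,2(\ell+m)$.
- For diagonalizable $A$ and $2\le m<d(A)$, problem (1.2) is uniquely solvable *only* when $B$ is a polynomial in $A$.

The sufficient conditions apply to each individual matrix. Necessity means that uniqueness fails for some member of the similarity class; we do not determine all members for which it fails. Section 4 deals with other norms.

## 2. Uniqueness results

For nonsingular $T$ let $\|X\|_T\equiv\|TXT^{-1}\|$. These are exactly the operator norms that belong to inner products on $\mathbb C^n$. Applying a similarity transformation to the data of (1.1) amounts to considering

$$\min_{S\in\mathbb A}\|B-S\|_T. \tag{2.1}$$

If $S$ is a solution, we call $B-S$ an *optimal residual*. By the *dimension* of the solution set we mean the dimension of the complex span of all differences of solutions. Let $\delta(B,\mathbb A)$ be the maximum of this dimension over all $T$. Thus $\delta(B,\mathbb A)=0$ means uniqueness on the whole similarity class.

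For a subspace $\mathbb D\subseteq\mathbb A$ define

$$N\equiv\bigcap_{D\in\mathbb D}\ker D,\qquad M\equiv\sum_{D\in\mathbb D}\operatorname{ran}D,\qquad \mathcal I(\mathbb D)\equiv\{G\in\mathbb C^{n\times n}:GN\subseteq M\}.$$

The space $\mathcal I(\mathbb D)$ is spanned by the products $DX$ and $YD$ with $D\in\mathbb D$. Indeed, these products belong to it. Conversely, if $G\in\mathcal I(\mathbb D)$ and $\Pi$ is a projector onto $N$, then $G\Pi$ has its range in $M$, and $G(I-\Pi)$ vanishes on $N$. For $B\notin\mathbb A$ put

$$r(B,\mathbb A)\equiv\max\{\dim\mathbb D:\ \mathbb D\subseteq\mathbb A,\ B\notin\mathbb A+\mathcal I(\mathbb D)\}.$$

This number does not involve any norm, and $r(B,\mathbb A)=0$ is condition (1.4).

We begin with an upper bound. It rests on the known fact that all optimal residuals share some maximal singular vectors; cf. [3, 7, 11].

**LEMMA 2.1.** *Let $B\notin\mathbb A$, let $C$ be the value of (2.1), and let $\mathbb D$ be the span of the differences of its solutions. Then there is a linear functional $\varphi$ that vanishes on $\mathbb A+\mathcal I(\mathbb D)$ and satisfies $\varphi(B)=C$ and $|\varphi(X)|\le\|X\|_T$ for all $X$. Consequently, $\delta(B,\mathbb A)\le r(B,\mathbb A)$.*

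*Proof.* We may assume that $T=I$. The Hahn–Banach theorem gives a functional $\varphi(X)=\operatorname{tr}(ZX)$ of norm one that vanishes on $\mathbb A$ and has $\varphi(B)=C$. The dual of the 2-norm is the trace norm, so $Z$ has a singular value decomposition $Z=\sum_j\omega_jw_jv_j^*$ with $\omega_j>0$ and $\sum_j\omega_j=1$. Every optimal residual $R$ satisfies $\sum_j\omega_jv_j^*Rw_j=C=\|R\|$, and therefore

$$Rw_j=Cv_j,\qquad R^*v_j=Cw_j\qquad\text{for all } j. \tag{2.2}$$

Taking differences gives $w_j\in N$ and $v_j\perp M$. Hence $\varphi$ vanishes on $\mathcal I(\mathbb D)$. ∎

Both situations of [7] satisfy (1.4). For $B=b(A)$ and $D=q(A)$ in (1.2), divide $b$ by $q$. For $D=A^{m+1}g(A)$ in (1.3), write $A^{-m-1}h(A)$ as a polynomial in $A$ and divide that polynomial by $g$.

For the converse we have to construct inner products. We denote the spectral radius by $\rho$ and use three standard facts.

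(F1) For every $X$, $\inf_T\|X\|_T=\rho(X)$.

(F2) An eigenvalue $\lambda$ of $X$ with $|\lambda|=\|X\|$ is semisimple, and its spectral projector is orthogonal. (In this case $Xx=\lambda x$ implies $X^*x=\bar\lambda x$.)

(F3) A commutative matrix algebra $\mathcal C$, always assumed to contain $I$, contains nonzero projectors $P_1,\dots,P_s$ with $\sum_iP_i=I$ and $P_iP_j=0$ for $i\ne j$, such that each $X\in\mathcal C$ has a single eigenvalue $\chi_i(X)$ on $\operatorname{ran}P_i$. The $\chi_i$ are linear and multiplicative, and every projector in $\mathcal C$ is a sum of some of the $P_i$.

If $\mathbb D$ lies in a commutative algebra $\mathcal C$, then $N$ and $M$ are invariant under $\mathcal C$. Each $X\in\mathcal C$ therefore induces an operator $X_H$ on the quotient space

$$H\equiv N/(N\cap M),$$

and $X_H=0$ if and only if $X\in\mathcal I(\mathbb D)$. We write $\mathbb A_H$ and $\mathcal C_H$ for the corresponding sets of induced operators. The next lemma transfers an approximation problem from $H$ to $\mathbb C^n$.

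**LEMMA 2.2.** *Let $\mathbb D$ be a subspace of a commutative algebra $\mathcal C$, and let an inner product on $H$ be given. If $R\in\mathcal C$ satisfies $\rho(R)<\|R_H\|$, then there is a nonsingular $T$ such that*

(1) *$\|X\|_T\ge\|X_H\|$ for all $X\in\mathcal C$;*

(2) *$\|R+D\|_T=\|R_H\|$ for all sufficiently small $D\in\mathbb D$.*

*In particular, if $\mathbb D\subseteq\mathbb A\subseteq\mathcal C$ and $R_H$ has minimal norm in $R_H+\mathbb A_H$, then $\delta(B,\mathbb A)\ge\dim\mathbb D$ for every $B\in R+\mathbb A$.*

*Proof.* We first note that the equation

$$FYW-YKW=G \tag{2.3}$$

has a solution $Y$ whenever $\rho(F)<1$ and both $W$ and $KW$ have orthonormal columns. To see this, we may take $F=[f_{ij}]$ upper triangular. The $i$th row of (2.3) then reads $y_i(f_{ii}W-KW)=g_i-\sum_{j>i}f_{ij}y_jW$. Since $|f_{ii}|<1$, the matrix $f_{ii}W-KW$ has full column rank. Thus the rows $y_i$ can be found successively, starting with the last.

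Now scale $R$ so that $\|R_H\|=1$. Write $\mathbb C^n=U_1\oplus U_2\oplus U_3\oplus U_4$ with

$$U_1=N\cap M,\qquad U_1\oplus U_2=N,\qquad U_1\oplus U_3=M.$$

In a basis adapted to this decomposition, every $X\in\mathcal C$ has the form

$$X=\begin{bmatrix}X_{11}&X_{12}&X_{13}&X_{14}\\0&X_{22}&0&X_{24}\\0&0&X_{33}&X_{34}\\0&0&0&X_{44}\end{bmatrix},$$

where some blocks may be absent. For $D\in\mathbb D$, the second block row and the second block column vanish. We choose the basis of $U_2$ so that it induces an orthonormal basis of $H$; then $\|X_{22}\|=\|X_H\|$. By (F1), we can choose the other bases so that $\|R_{ii}\|<1$ for $i=1,3,4$.

Let the columns of $W$ be an orthonormal basis of $\ker(I-R_{22}^*R_{22})$, and put $V\equiv R_{22}W$. Then $V$ has orthonormal columns and $R_{22}^*V=W$. We make three changes of basis. Each keeps the basis adapted and leaves all diagonal blocks unchanged.

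First, adding vectors of $U_1$ to the basis vectors of $U_2$ replaces $R_{12}$ by $R_{12}+R_{11}Y-YR_{22}$, where $Y$ is arbitrary. By (2.3) we can achieve $R_{12}W=0$.

Second, adding vectors of the new $U_2$ to the basis vectors of $U_4$ replaces $R_{24}$ by $R_{24}+R_{22}Y-YR_{44}$ and does not affect $R_{12}$. The equation $R_{44}^*Y^*V-Y^*R_{22}^*V=R_{24}^*V$ is of the form (2.3), so we can achieve $V^*R_{24}=0$.

Third, multiplying the basis vectors of $U_j$ by $\epsilon^j$ multiplies the block $(i,j)$ by $\epsilon^{j-i}$. Denote the resulting matrix of $R$ by $R_\epsilon$.

Let $\widehat W$ and $\widehat V$ have $W$ and $V$ as their second block rows and zeros elsewhere. For all $\epsilon>0$ we have $R_\epsilon\widehat W=\widehat V$ and $R_\epsilon^*\widehat V=\widehat W$. Thus $R_\epsilon$ maps $\operatorname{ran}\widehat W$ isometrically onto $\operatorname{ran}\widehat V$, and it maps $(\operatorname{ran}\widehat W)^\perp$ into $(\operatorname{ran}\widehat V)^\perp$. As $\epsilon\to0$, it tends to $\operatorname{diag}(R_{11},\dots,R_{44})$, whose restriction to $(\operatorname{ran}\widehat W)^\perp$ has norm less than one. Fix $\epsilon$ so small that the same holds for $R_\epsilon$, and let $\|\cdot\|_T$ be the 2-norm in this basis.

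Since $D\widehat W=0$ and $\widehat V^*D=0$ for $D\in\mathbb D$, we obtain (2). Assertion (1) holds because $X_{22}$ is a submatrix of $X$. Under the final assumption of the lemma, (1) and (2) show that $R+D$ is an optimal residual for all small $D\in\mathbb D$. ∎

To meet the condition $\rho(R)<\|R_H\|$, we will distort $H$ along a subspace that no nonscalar operator of $\mathcal C_H$ preserves. The use of a minimal generating subspace in the following proof is borrowed from Gustafson's work [5] on the dimension of commutative matrix algebras.

**LEMMA 2.3.** *For every commutative algebra $\mathcal K$ of operators on a finite dimensional space $H\ne\{0\}$, there is a subspace $E\subseteq H$ such that $K\in\mathcal K$ and $KE\subseteq E$ imply $K\in\mathbb CI$.*

*Proof.* Apply (F3) to $\mathcal K$, and put $H_i\equiv P_iH$ and $\mathcal N_i\equiv\{KP_i:K\in\mathcal K,\ \chi_i(K)=0\}$. The space $\mathcal N_i$ is closed under products and consists of commuting nilpotent operators, so all sufficiently long products of its elements vanish. Let $\mathcal N_iH_i$ be the sum of the ranges of its elements, and let $E_i$ be a complement of this space in $H_i$. Iterating $H_i=E_i+\mathcal N_iH_i$ yields $H_i=E_i+\mathcal N_iE_i$. In particular, $E_i\ne\{0\}$.

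If $KE_i\subseteq E_i$, then $K-\chi_i(K)I$ maps $E_i$ into $E_i\cap\mathcal N_iH_i=\{0\}$. By commutativity, it then vanishes on all of $H_i$. For $s=1$ we can therefore take $E=E_1$.

For $s\ge2$, choose nonzero linear functionals $f_i$ on $E_i$, and let $E$ be the kernel of $f\equiv\sum_if_iP_i$ in $E_1\oplus\dots\oplus E_s$. Then $P_iE=E_i$. Hence $KE\subseteq E$ implies $KE_i\subseteq E_i$ for all $i$, so that $K=\sum_i\chi_i(K)P_i$. The functional $fK=\sum_i\chi_i(K)f_iP_i$ vanishes on $E$ and is thus a multiple of $f$. It follows that all $\chi_i(K)$ are equal. ∎

**LEMMA 2.4.** *Let $B$ and $\mathbb A$ lie in a commutative algebra $\mathcal C$. If $\mathbb D\subseteq\mathbb A$ and $B\notin\mathbb A+\mathbb CI+\mathcal I(\mathbb D)$, then $\delta(B,\mathbb A)\ge\dim\mathbb D$.*

*Proof.* The assumption says that $B_H\notin\mathbb A_H+\mathbb CI$. Let $E$ be the subspace of Lemma 2.3 for $\mathcal C_H$. Since $B_H$ is not scalar, $\{0\}\ne E\ne H$. Extend a basis of $E$ to a basis of $H$, partition the operators on $H$ accordingly, and for $t\ge1$ define

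$$\|K\|_t\equiv\left\|\begin{bmatrix}K_{11}&t^{-1}K_{12}\\ tK_{21}&K_{22}\end{bmatrix}\right\|.$$

This is the operator norm of an inner product on $H$.

Choose a subspace $\mathbb A_0\subseteq\mathbb A$ that is mapped bijectively onto $\mathbb A_H$. Let $R_t\in B+\mathbb A_0$ minimize $\|(R_t)_H\|_t$, let $C_t>0$ be the minimum, and put $K_t\equiv(R_t)_H/C_t$. We claim that $K_t\to0$ as $t\to\infty$.

Write $K_t=c_tI+Y_t$ with $\operatorname{tr}Y_t=0$, and put $L_t\equiv t(K_t)_{21}$. From $\|K_t\|_t=1$ we get $\|L_t\|\le1$. By the choice of $E$, the map $Y\mapsto Y_{21}$ is injective on the operators of trace zero in $\mathcal C_H$. Therefore $Y_t=O(1/t)$, and

$$1=\left\|\begin{bmatrix}c_tI&0\\L_t&c_tI\end{bmatrix}\right\|+O(1/t)\ \ge\ \big(|c_t|^2+\|L_t\|^2\big)^{1/2}-O(1/t). \tag{2.4}$$

Let $\mathbb T\equiv\mathbb CB_H+\mathbb A_H$. If $I\notin\mathbb T$, then $K_t\in\mathbb T$ gives $|c_t|\operatorname{dist}(I,\mathbb T)\le\|Y_t\|$, so $c_t\to0$. If $I\in\mathbb T$, then our assumption forces $I\in\mathbb A_H$. Minimality then yields

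$$1\le\|K_t-c_tI\|_t=\|L_t\|+O(1/t),$$

and (2.4) again shows that $c_t\to0$. This proves the claim.

The map $X\mapsto X_H$ is injective on $\mathbb CB+\mathbb A_0$, so $R_t/C_t\to0$ as well. For large $t$ we thus have $\rho(R_t)<C_t=\|(R_t)_H\|_t$, and Lemma 2.2 applies. ∎

We can now prove our first main result.

**THEOREM 2.5.** *Let $\mathbb A\subseteq\mathbb C^{n\times n}$ be a subspace of commuting matrices with $I\in\mathbb A$, and let $B\notin\mathbb A$. Suppose that $B$ commutes with all matrices in $\mathbb A$, or that $\mathbb A$ is simultaneously diagonalizable. Then*

$$\delta(B,\mathbb A)=r(B,\mathbb A).$$

*In particular, (2.1) has a unique solution for every nonsingular $T$ if and only if (1.4) holds.*

*Proof.* By Lemma 2.1, it suffices to show that $\delta(B,\mathbb A)\ge\dim\mathbb D$ whenever $B\notin\mathbb A+\mathcal I(\mathbb D)$. If $B$ commutes with $\mathbb A$, this is Lemma 2.4.

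In the other case we may assume that $\mathbb A$ consists of diagonal matrices. Let $J$ be the set of diagonal positions at which all $D\in\mathbb D$ vanish. Then $\mathcal I(\mathbb D)$ consists of the matrices whose principal submatrix indexed by $J$ is zero. We claim that there are vectors $w,y$ supported on $J$ with

$$y^TBw=1,\qquad y^TSw=0\quad\text{for all } S\in\mathbb A.$$

If $b_{ij}\neq0$ for some distinct $i,j\in J$, take $y=e_i$ and $w=e_j/b_{ij}$. Otherwise $(b_{ii})_{i\in J}$ lies outside the space of vectors $(s_{ii})_{i\in J}$, $S\in\mathbb A$. Then take $w=\sum_{i\in J}e_i$, and choose $y$ so that $\sum_{i\in J} y_ib_{ii}=1$ and $\sum_{i\in J} y_is_{ii}=0$ for all $S\in\mathbb A$.

Note that $y^Tw=0$, and that $Dw=0$ and $y^TD=0$ for $D\in\mathbb D$. The matrix $R\equiv B-\frac12(y^TB^2w)I\in B+\mathbb A$ satisfies $y^TRw=1$ and $y^TR^2w=0$. Hence $w$, $Rw$ and a basis of $\ker y^T\cap\ker y^TR$ form a basis of $\mathbb C^n$, whose first two coordinate functionals are $y^TR$ and $y^T$.

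In this basis, every $B-S$ has $(2,1)$ entry one, and every $R+D$ has first column $e_2$ and second row $e_1^T$. Let $T=\operatorname{diag}(t^{-1},t,1,\dots,1)$ with $t\ge1$. Then $\|B-S\|_T\ge t^2$ for all $S\in\mathbb A$. In $T(R+D)T^{-1}$, the entry $t^2$ is the only nonzero entry of its row and column, and no other entry has grown in modulus. For large $t$ we therefore have $\|R+D\|_T=t^2$ for all $D\in\mathbb D$ with $\|D\|\le1$. ∎

Our second main result does not require $I\in\mathbb A$. Like Haar's theorem, it concerns all targets in an algebra at once. Let $\mathbb A$ be a proper subspace of a commutative algebra $\mathcal C$, with $P_i$ and $\chi_i$ as in (F3). We call a subspace $\mathbb D\subseteq\mathbb A$ *critical* if there is a nonzero linear functional $\varphi$ on $\mathcal C$ with the following properties:

(C1) $\varphi$ vanishes on $\mathbb A$ and on $\mathcal C\cap\mathcal I(\mathbb D)$.

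(C2) If $\varphi$ is a scalar multiple of a convex combination $\sum_i\omega_i\chi_i$, then $DP_i=0$ whenever $D\in\mathbb D$ and $\omega_i>0$.

The zero subspace is critical, and so is every subspace of a critical subspace.

**THEOREM 2.6.** *Let $\mathbb A$ be a proper subspace of a commutative algebra $\mathcal C\subseteq\mathbb C^{n\times n}$. Then*

$$\max_{B\in\mathcal C}\delta(B,\mathbb A)=\max\{\dim\mathbb D:\ \mathbb D\subseteq\mathbb A\text{ is critical}\}.$$

*In particular, (2.1) has a unique solution for all $B\in\mathcal C$ and all $T$ if and only if no nonzero matrix spans a critical subspace.*

*Proof.* For $B\in\mathcal C\setminus\mathbb A$ and any $T$, take $C$, $\mathbb D$ and $\varphi$ from Lemma 2.1. The restriction of $\varphi$ to $\mathcal C$ is nonzero and satisfies (C1). Suppose that it equals $\gamma\sum_i\omega_i\chi_i$ for a convex combination. Then $|\gamma|=|\varphi(I)|\le1$, and every optimal residual $R$ satisfies

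$$C=\gamma\sum_i\omega_i\chi_i(R),\qquad |\chi_i(R)|\le C.$$

Hence $|\gamma|=1$, and $\chi_i(R)=C/\gamma$ whenever $\omega_i>0$. For these $i$, (F2) gives $RP_i=(C/\gamma)P_i$. Taking differences proves (C2), so $\mathbb D$ is critical.

Conversely, let $\mathbb D$ be critical with functional $\varphi$. We construct $B\in\mathcal C$ with $\delta(B,\mathbb A)\ge\dim\mathbb D$.

Suppose first that $\varphi$ is a multiple of a convex combination $\sum_i\omega_i\chi_i$. Put $B\equiv\sum_{\omega_i>0}P_i$, and choose an inner product in which this projector is orthogonal. For $S\in\mathbb A$,

$$\|B-S\|_T\ge\rho(B-S)\ge\Big|\sum_i\omega_i\chi_i(B-S)\Big|=1.$$

By (C2), $BD=DB=0$ for $D\in\mathbb D$. Thus $\|B-D\|_T=\max\{1,\|D\|_T\}$, and all small $D\in\mathbb D$ are solutions.

Now suppose that $\varphi$ is not of this form. By (C1), $\varphi(X)=\psi(X_H)$ for a nonzero functional $\psi$ on $\mathcal C_H$. We claim that the norm of $\psi$ satisfies

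$$\|\psi\|>|\psi(I)| \tag{2.5}$$

for some inner product on $H$. Otherwise (F1) gives $|\varphi(X)|\le|\varphi(I)|\rho(X_H)\le|\varphi(I)|\rho(X)$ on $\mathcal C$. Applied to the nilpotent matrix $X-\sum_i\chi_i(X)P_i$, this shows that $\varphi=\sum_i\varphi(P_i)\chi_i$. Applied to $\sum_i\theta_iP_i$ with suitable $|\theta_i|=1$, it shows that $\sum_i|\varphi(P_i)|\le|\sum_i\varphi(P_i)|$. All nonzero $\varphi(P_i)$ then have the same argument, contrary to our assumption.

The Gram matrices $G$ for which (2.5) holds therefore form a nonempty open set of Hermitian matrices. The algebra $\mathcal C_H$ contains only finitely many projectors $P\ne0,I$, and for each of them $GP=P^*G$ defines a proper real subspace of the Hermitian matrices. We can thus choose an inner product for which (2.5) holds and none of these projectors is orthogonal.

Take $B_0\in\mathcal C$ such that $K\equiv(B_0)_H$ satisfies $\|K\|=1$ and $\psi(K)=\|\psi\|$. Suppose that $K$ has an eigenvalue $\lambda$ of modulus one. Its spectral projector belongs to $\mathcal C_H$ and is orthogonal by (F2), so it equals $I$. Since $\lambda$ is semisimple, $K=\lambda I$, which contradicts (2.5). Hence $\rho(K)<1$.

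Let $Q\in\mathcal C$ be the spectral projector of $B_0$ for the eigenvalues in the open unit disk, and put $B\equiv B_0Q$. Then $Q_H=I$, so $B_H=K$ and $\rho(B)<1$. Finally, $\|K-S_H\|\ge|\psi(K-S_H)|/\|\psi\|=1$ for all $S\in\mathbb A$. Lemma 2.2 with $R=B$ completes the proof. ∎

If $\mathcal C$ is simultaneously diagonalizable, then (C2) follows from (C1), and we recover the classical conditions for functions on the finite set $\{\chi_1,\dots,\chi_s\}$.

**REMARK 2.7.** *In Theorem 2.5, neither the assumption $I\in\mathbb A$ nor the alternative "commuting or diagonalizable" can be omitted.*

For the first, take $B=I$, $D=\operatorname{diag}(0,1,-1)$ and $\mathbb A=\mathbb CD$. Then (1.4) fails, but $\|I-\alpha D\|_T\ge\max|1\pm\alpha|>1$ for all $T$ and all $\alpha\ne0$.

For the second, take $n=3$,

$$A=e_1e_2^T+e_3e_3^T,\qquad B=e_1e_1^T+e_3e_2^T,\qquad\mathbb A=\operatorname{span}\{I,A,A^2\}.$$

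Condition (1.4) fails for $D=A^2=e_3e_3^T$, whereas $B\ker D\subseteq\operatorname{ran}D$ for all $D\in\mathbb A\setminus\mathbb CA^2$. If (2.1) had two solutions for some $T$, their difference would therefore be a multiple of $A^2$. The matrix $Z$ representing the functional of Lemma 2.1 would have zero third row and column, $z_{21}=0$, and $z_{11}=-z_{22}=C$. Its range would thus be $\operatorname{span}\{e_1,e_2\}$.

By (2.2), for an optimal residual $R$ the matrices $ZR$ and $RZ$ would be selfadjoint in the given inner product and of rank two. Both annihilate $e_3$, so their ranges would coincide. This gives $Re_2\in\operatorname{span}\{e_1,e_2\}$, although the third entry of $Re_2$ is one. Hence $\delta(B,\mathbb A)=0$.

## 3. Characterization of uniqueness in terms of the Jordan form

In this section we work out our conditions for the problems (1.2) and (1.3). For this we need the Jordan form of $A_H$.

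**LEMMA 3.1.** *Let $\mathcal Q\ne\{0\}$ be a subspace of $\mathcal P_k$ with greatest common divisor $q$, and let $\mathbb D=\{p(A):p\in\mathcal Q\}$. Then $q(A_H)=0$, and $H$ is a direct sum of contributions from the Jordan blocks of $A$. If $q$ has a zero of order $j\ge0$ at $\lambda$, then $\dim\mathcal Q\le k+1-j$, and a Jordan block of size $\nu$ with eigenvalue $\lambda$ contributes to $A_H$ a Jordan block with eigenvalue $\lambda$ of size*

$$\max\{0,\ \min\{\nu,\,2j-\nu\}\}.$$

*Proof.* By Bézout's identity, $N=\ker q(A)$ and $M=\operatorname{ran}q(A)$. Both spaces split according to the Jordan blocks. On the given block, the kernel is spanned by the first $\min\{j,\nu\}$ vectors of the Jordan chain, and the range by the first $\max\{\nu-j,0\}$. Taking the quotient gives the stated size. The bound on $\dim\mathcal Q$ follows from $\mathcal Q\subseteq(z-\lambda)^j\mathcal P_{k-j}$. ∎

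We first let the target in (1.2) be any matrix that commutes with $A$.

**THEOREM 3.2.** *Let $0\le m<d(A)$ and $\mathbb A=\operatorname{span}\{I,A,\dots,A^m\}$. Let $\nu$ be the smallest integer such that some eigenvalue of $A$ has two Jordan blocks of size at most $\nu$, with $\nu=\infty$ if $A$ is nonderogatory. Then*

$$\max_{B:\,AB=BA}\delta(B,\mathbb A)=\max\{0,\ m-\lfloor\nu/2\rfloor\}.$$

*In particular, if $\nu\ge2m$, then (1.2) has a unique solution for every $B$ that commutes with $A$. If $\nu<2m$, this statement fails for some matrix similar to $A$.*

*Proof.* We use Theorem 2.5. Let $AB=BA$, and let $\mathbb D\subseteq\mathbb A$ be nonzero with $B_H\notin\mathbb A_H$. The polynomial $q$ of Lemma 3.1 has degree at most $m$ and annihilates $A_H$, so $\mathbb A_H$ contains all polynomials in $A_H$. Thus $B_H$ commutes with $A_H$ without being a polynomial in it, and $A_H$ must be derogatory.

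By Lemma 3.1, some eigenvalue of $A$ then has two blocks of size less than $2j$, where $j$ is its order as a zero of $q$. Therefore $j\ge\lfloor\nu/2\rfloor+1$, and $\dim\mathbb D\le m-\lfloor\nu/2\rfloor$.

Conversely, suppose that $j\equiv\lfloor\nu/2\rfloor+1\le m$. Let $\lambda$ have two blocks of size at most $\nu$, and take $\mathcal Q=(z-\lambda)^j\mathcal P_{m-j}$. Since $m<d(A)$, we have $\dim\mathbb D=m+1-j$. Let $B$ be the projector onto the space of one of the two blocks along those of all other blocks. It commutes with $A$. Both blocks contribute to $H$, so $B_H$ has the eigenvalues $0$ and $1$. As $A_H$ has only the eigenvalue $\lambda$, we conclude that $B_H\notin\mathbb A_H$. ∎

Next we consider (1.3). An example due to Ziętak [7, Remark 2.4] shows that uniqueness can fail for a singular normal matrix. The following theorem shows that it nevertheless holds for many singular matrices.

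**THEOREM 3.3.** *Let $\ell,m\ge0$, let $k\equiv\ell+m+1<d(A)$, and let $\mathbb A=\operatorname{span}\{A^{m+1},\dots,A^k\}$. Define $j_0$ as follows.*

(a) *If $A$ is nonsingular, then $j_0\equiv\infty$.*

(b) *If $m\ge1$ and zero is a defective eigenvalue, then $j_0\equiv\lceil\nu/2\rceil+1$, where $\nu$ is the smallest size greater than one of a Jordan block with eigenvalue zero.*

(c) *In all other cases, $j_0$ is the size of the largest Jordan block with eigenvalue zero.*

*Then, with the maximum taken over all polynomials $h$,*

$$\max_h\,\delta(h(A),\mathbb A)=\max\{0,\ \min\{\ell+1,\ k+1-j_0\}\}.$$

*In case (b), the maximum is attained for $h=z\in\mathcal P_m$, and it is zero if and only if $\nu>2(\ell+m)$.*

*Proof.* We apply Theorem 2.6 to the algebra of polynomials in $A$; note that $I\notin\mathbb A$. Let $\mathbb D$ correspond to a nonzero space $\mathcal Q\subseteq z^{m+1}\mathcal P_\ell$ with greatest common divisor $q$. Let $j$ be the order of the zero of $q$ at the origin, so that $m+1\le j\le k$. We show that $\mathbb D$ is critical if and only if $j\ge j_0$. The formula then follows, since the largest space with a given $j$ is $z^j\mathcal P_{k-j}$.

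Let $\Psi$ be the minimal polynomial of $A_H$, with $\Psi=1$ if $H=\{0\}$, and let $\mu$ be its order at the origin. Put $\kappa\equiv\min\{\mu,m+1\}$ and write $\Psi=z^\kappa e$. The polynomials $z^{m+1-\kappa}$ and $e$ are coprime. The least common multiple $z^{m+1}e$ of $z^{m+1}$ and $\Psi$ divides $q$, so $\deg e\le\ell$. Hence $z^{m+1-\kappa}\mathcal P_\ell$ meets every residue class modulo $e$, which gives

$$z^{m+1}\mathcal P_\ell+\Psi\,\mathbb C[z]=z^\kappa\,\mathbb C[z].$$

Therefore

$$h(A)\in\mathbb A+\mathcal I(\mathbb D)\quad\Longleftrightarrow\quad z^\kappa\text{ divides }h. \tag{3.1}$$

The functionals satisfying (C1) are thus the linear combinations of $h(A)\mapsto h^{(i)}(0)$, $0\le i<\kappa$. In particular, $\mathbb D$ is not critical if $\kappa=0$. This settles case (a).

Now let $A$ be singular, and let $\iota$ be the size of its largest Jordan block with eigenvalue zero. If $\kappa\ge2$, then $\mathbb D$ is critical, because the nonzero functional $h(A)\mapsto h'(0)$ vanishes at $I$ and so is not a multiple of a convex combination of the $\chi_i$. If $\kappa=1$, the only available functionals are the multiples of $h(A)\mapsto h(0)$, which is one of the $\chi_i$. Condition (C2) then says that $j\ge\iota$. Moreover, $j\ge\iota$ implies $\kappa\ge1$ by Lemma 3.1. Hence $\mathbb D$ is critical if and only if $\kappa\ge2$ or $j\ge\iota$.

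By Lemma 3.1, $\kappa\ge2$ holds exactly when $m\ge1$ and some block with eigenvalue zero has size between $2$ and $2j-2$. This never happens in case (c), where $j_0=\iota$. In case (b) it is equivalent to $j\ge j_0$, and it also follows from $j\ge\iota$, because $\iota\ge\nu\ge j_0$. This proves the formula.

In case (b), every nonzero critical $\mathbb D$ thus has $\kappa\ge2$. By (3.1), $A\notin\mathbb A+\mathbb CI+\mathcal I(\mathbb D)$, and Lemma 2.4 shows that $h=z$ attains the maximum. Finally, $j_0>k$ is equivalent to $\nu>2(\ell+m)$. ∎

To illustrate the threshold, let $\ell=m=1$, $h=z$, and

$$A=\begin{bmatrix}0&1&0&0\\0&0&2&0\\0&0&0&1\\0&0&0&0\end{bmatrix}.$$

Every matrix $A+\alpha A^2+\beta A^3$ has $(2,3)$ entry $2$, and $\|A+\beta A^3\|=2$ for all small $\beta$. Thus (1.3) has infinitely many solutions. In contrast, for the same $\ell$ and $m$, the solution is unique for every $h$ and every singular matrix whose Jordan blocks with eigenvalue zero all have size at least five.

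Our last application is a converse of [7, Theorem 2.2], in which $B$ is arbitrary.

**THEOREM 3.4.** *Let $A$ be diagonalizable, $2\le m<d(A)$, $\mathbb A=\operatorname{span}\{I,A,\dots,A^m\}$, and $B\in\mathbb C^{n\times n}$. Then $\delta(B,\mathbb A)=0$ if and only if $B$ is a polynomial in $A$.*

*Proof.* Sufficiency is [7, Theorem 2.2]. For necessity we may assume that $B\notin\mathbb A$, so that (1.4) holds by Theorem 2.5. Let $\lambda_i$ be the distinct eigenvalues of $A$, and let $P_i$ be their spectral projectors.

For $i\ne j$, the matrix $D=(A-\lambda_iI)(A-\lambda_jI)$ lies in $\mathbb A$, and it is nonzero since $d(A)\ge3$. With $P=P_i+P_j$ we have $PD=DP=0$. Hence (1.4) gives $PBP=PSP$ for some $S\in\mathbb A$. It follows that $P_iBP_j=0$ and $P_iBP_i\in\mathbb CP_i$. Thus $B$ is a linear combination of the $P_i$, which are polynomials in $A$. ∎

## 4. Other matrix norms and uniqueness

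Since $r(B,\mathbb A)$ is defined without a norm, one may ask whether it bounds the solution set in other norms as well. We show this for two families that contain the 2-norm. The second includes the Ky Fan $p$-$k$ norms $(\sigma_1^p+\dots+\sigma_k^p)^{1/p}$ with $1<p<\infty$. For these norms with $p\ge2$, Grover and Gupta [4, Theorem 3.1] proved uniqueness of approximation from the span of a single matrix of rank greater than $n-k$.

**THEOREM 4.1.** *Let $|\cdot|$ be one of the following norms on $\mathbb C^{n\times n}$:*

(a) *the norm induced by a strictly convex vector norm with strictly convex dual;*

(b) *$|X|=\Phi(\sigma_1(X)^p,\dots,\sigma_n(X)^p)^{1/p}$, where $1<p<\infty$ and $\Phi$ is a symmetric gauge function; see [1, Chapter IV].*

*Then, for every subspace $\mathbb A$ and every $B\notin\mathbb A$, the set of best approximations of $B$ from $\mathbb A$ has dimension at most $r(B,\mathbb A)$. In particular, both uniqueness theorems of [7] and the upper bound in Theorem 3.2 hold in these norms.*

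*Proof.* Scale $B$ so that its distance from $\mathbb A$ is one. Choose a functional $X\mapsto\operatorname{tr}(ZX)$ of norm one that vanishes on $\mathbb A$ and equals one at $B$. It suffices to show that $ZR$ and $RZ$ are the same for all optimal residuals $R$. For then $ZD=DZ=0$ for all $D$ in the span $\mathbb D$ of their differences, so the functional vanishes on $\mathbb A+\mathcal I(\mathbb D)$.

(a) We have $|X|=\max\operatorname{Re}v^*Xw$, where $w$ ranges over the unit vectors and $v^*$ over the functionals of norm one. Hence $Z=\sum_j\omega_jw_jv_j^*$ is a convex combination of such products with $\omega_j>0$. It follows that $v_j^*Rw_j=1$ for all $j$. Strict convexity of the vector norm now determines $Rw_j$, and strict convexity of its dual determines $v_j^*R$.

(b) Let $\zeta$ be the vector of singular values of $Z$. Since the functional has norm one, $\zeta^Tx\le\Phi(x_1^p,\dots,x_n^p)^{1/p}$ for all nonnegative vectors $x$. Let $F$ be the set of nonnegative $x$ for which both sides equal one.

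For $x,y\in F$, put $u_i\equiv((x_i^p+y_i^p)/2)^{1/p}$. Convexity of $\Phi$ gives $\zeta^Tu\le1$. On the other hand, $u_i\ge(x_i+y_i)/2$, with equality only for $x_i=y_i$. Thus $x_i=y_i$ whenever $\zeta_i>0$. Moreover, $F$ is invariant under interchanging positions $i,j$ with $\zeta_i=\zeta_j$. There is therefore a function $f$ with $\zeta_ix_i=f(\zeta_i^2)$ for all $i$ and all $x\in F$.

Von Neumann's trace inequality states that $\operatorname{Re}\operatorname{tr}(ZR)\le\zeta^T\sigma(R)$, and that equality holds only if $Z=W\operatorname{diag}(\zeta)V^*$ and $R=V\operatorname{diag}(\sigma(R))W^*$ for some unitary $V,W$; see [6]. For an optimal residual, $1=\operatorname{tr}(ZR)\le\zeta^T\sigma(R)\le1$. Hence equality holds and $\sigma(R)\in F$. We obtain $ZR=f(ZZ^*)$ and $RZ=f(Z^*Z)$, independently of $R$. ∎

Part (a) covers the induced $p$-norms for $1<p<\infty$, and this range cannot be enlarged. Let $P$ be a cyclic permutation matrix of order three, and let $A=P-P^2$. Then

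$$A^2-\alpha A-\beta I=(1-\alpha)P+(1+\alpha)P^2-(2+\beta)I.$$

The induced 1-norm and $\infty$-norm of this matrix both equal $|1-\alpha|+|1+\alpha|+|2+\beta|$, which attains its minimum $2$ for $\beta=-2$ and every $\alpha\in[-1,1]$. Likewise, (b) fails for $p=1$: in the trace norm, every $\alpha I$ with $\alpha\in[-1,1]$ is a best scalar approximation of $\operatorname{diag}(1,-1)$.
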